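# Ergodicity of Stochastic Gradient Descent on a Finite Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that constant-step Stochastic Gradient Descent (SGD) on a finite dataset converges exponentially fast to a unique stationary distribution, for non-convex losses and without injected noise. The iterates have finite support and nearby runs may separate exponentially, so neither minorization nor contraction applies. Under a non-degeneracy condition on the gradient and Hessian noise, we show that the chain inherits ergodicity from one-pass SGD when the sample is large, and from its diffusion approximation when the steps are small and noise-dominated. The convergence has no residual error. It yields time-uniform stability and a central limit theorem for iterate averages.

## 1 Introduction

SGD with a constant step size $\eta$ is the Markov chain

$$X_k=T_{z_k}(X_{k-1}),\qquad T_z(x)=x-\eta\nabla f(x,z),\tag{1}$$

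where $X_k\in\mathbb R^d$ and the examples $z_k$ are drawn independently from a law $\nu$. Taking $\nu$ to be the population law $\mu$ gives one-pass SGD. Taking it to be the empirical law $\mu_n$ of a training set gives multi-pass SGD. Many accounts of generalization and implicit bias describe the stationary distribution of the second chain. For non-convex losses, however, it has been unclear when this distribution is unique and whether the chain approaches it.

Two obstacles stand in the way. First, the noise takes finitely many values. If the maps $T_z$ are invertible, the runs started at $x$ and $y$ stay at total variation distance one forever, for all but countably many $y$. Second, two runs that see the same examples need not approach each other. They can separate exponentially at arbitrarily small step sizes (Section 3).

One can compare the chain with an ergodic idealization, such as one-pass SGD. Another idealization is the diffusion obtained as $\delta\to0$ from

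$$T_z(x)=x+\delta b(x)+\sqrt\delta\,\xi_z(x),\qquad \mathbb E\,\xi_z(x)=0.\tag{2}$$

A direct comparison leaves an error that does not decay with time. It is consistent with infinitely many stationary laws, and with a failure to converge to any of them. We remove this error. Write $P$ for the transition operator and $W_1$ for the Wasserstein-1 distance.

1. Theorem 1 treats any fixed step size below the inverse smoothness constant. Informally:

   *If one-pass SGD is non-degenerate and ergodic, then with probability $1-Ce^{-cn}$ over the sample, multi-pass SGD has a unique stationary law $\pi$, and $W_1(P^k(x,\cdot),\pi)\le Ce^{-ck}$ for all $k$.*

2. Theorem 2 treats (2) for a deterministic dataset. Its non-degeneracy condition involves only second moments. Informally:

   *If the drift is dissipative and the gradient and Hessian noise have a non-singular joint covariance, then for small $\delta$, $W_1(P^k(x,\cdot),\pi)\le Ce^{|x|}e^{-c\delta k}$ for all $k$.*

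3. Section 6 derives stability and asymptotic normality, and verifies every hypothesis of Theorem 1 for a non-convex robust regression model.

Both proofs study $P$ on a Sobolev space of order slightly above $d/2$. At order $d/2$, an exact identity shows that stretching has no effect on the norm of a distribution once directions are averaged. A strict gain then comes from the irreversibility of the dynamics. The gain persists slightly above $d/2$, where the Sobolev norm controls values at individual starting points.

## 2 Related Work

Existing ergodic theorems for constant-step SGD use one of three mechanisms.

The first is contraction. Dieuleveut et al. (2020) treat strongly convex losses, and Zhang et al. (2026) treat flat minima under co-coercivity. Analyses through iterated function systems, such as Camuto et al. (2021), use contraction on average (Diaconis & Freedman, 1999).

The second is a noise distribution with an absolutely continuous component, as in the non-convex central limit theorem of Yu et al. (2021). The time-uniform stability bounds of Zhu et al. (2023) for non-convex losses likewise use additive noise, and otherwise contain a term that does not vanish with $n$.

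The third is monotonicity. Shirokoff & Zaleski (2024) decompose the finite-data chain into finitely many ergodic classes when each loss is a sum of univariate functions. They also show that SGD can fail to be ergodic although its diffusion approximation is ergodic.

To our knowledge, ours are the first results for finite-data SGD that need none of these mechanisms.

The scaling (2) is the constant-noise limit of Cheng et al. (2020). They show that the iterates come within $O(\delta^{1/8})$ in $W_1$ of the invariant law of the diffusion with the same drift and covariance. Their smoothness and non-degeneracy assumptions are weaker than ours, and their constants are explicit. They do not address convergence of the discrete chain itself.

We borrow from the theory of random diffeomorphisms. Averaging the symbol of a negative Sobolev norm is a technique of Bedrossian et al. (2024) and DeWitt & Dolgopyat (2025). They use it for volume-preserving maps and small Sobolev orders, which do not accommodate point masses. Gorodetski et al. (2022) use energies near the critical order, and the absence of a common invariant measure, to prove Hölder regularity of stationary measures. Our final perturbation step follows the scheme of Keller & Liverani (1999).

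## 3 Motivating Example

Index a dataset by $z=(a,\vartheta)$. Each coordinate of $a$ ranges over the list $(-\sqrt3,0,0,0,0,\sqrt3)$, and $\vartheta$ ranges over $\{0,\pi/2,\pi,3\pi/2\}$. Let

$$f(x,z)=\tfrac12\eta m|x|^2+\cos(a\cdot x+\vartheta).$$

SGD has the form (2) with $\delta=\eta^2$, $b(x)=-mx$ and $\xi_z(x)=a\sin(a\cdot x+\vartheta)$. The training loss is quadratic, and the limiting diffusion is an Ornstein–Uhlenbeck process.

The first four moments of $a$ are those of a standard Gaussian. Hence, for every $x$ and unit vector $v$,

$$\begin{aligned}\mathbb E\log|DT_z(x)v|&=\delta\Big(\tfrac12\mathbb E|D\xi_zv|^2-\mathbb E\langle v,D\xi_zv\rangle^2-m\Big)+O(\delta^{3/2})\\&=\delta\Big(\frac{d-4}{4}-m\Big)+O(\delta^{3/2}).\end{aligned}$$

The factor $d-4$ is familiar from isotropic Brownian flows (Le Jan, 1985). For $d=5$, $m=1/8$ and small $\eta$, every infinitesimal perturbation grows exponentially almost surely. The noise is discrete and the coordinates are coupled, so all three mechanisms above are unavailable. Theorem 2 shows that this chain is exponentially ergodic.

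## 4 Assumptions and Definitions

Let $d\ge2$ and $\Phi_k=T_{z_k}\circ\cdots\circ T_{z_1}$. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. Along with $X_k=\Phi_k(x)$, we follow a direction $\theta\in\mathbb S$ through

$$\theta_k=\frac{D\Phi_k(x)^{-\top}\theta}{|D\Phi_k(x)^{-\top}\theta|}.$$

The first two assumptions concern (1).

**Assumption A.**

1. The examples lie in a compact metric space $Z$. The loss is smooth in $x$, and it and all its $x$-derivatives are jointly continuous.
2. $\|\nabla^2f\|\le L$ everywhere, and $0<\eta<1/L$.
3. Every $T_z$ maps a fixed closed ball $K$ into its interior.

**Assumption B.** For some $\ell$, the laws of $(X_\ell,\theta_\ell)$ under $z_k\sim\mu$ are uniformly absolutely continuous. That is, for every $\varepsilon>0$, all sets of sufficiently small $dx\otimes\sigma$ measure have probability at most $\varepsilon$, from every start in $K\times\mathbb S$.

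**Remark 1.** Bounded gradients together with weight decay give A.3. Assumption B concerns only the population. No empirical law satisfies it.

The other two assumptions concern (2), where the law of $z$ is arbitrary.

**Assumption C.** There are constants $m>0$ and $L_0,L_1,\dots$ such that, everywhere,

1. $|b(0)|\le L_0$, $|\xi_z|\le L_0$ and $\langle b(x),x\rangle\le L_0-m|x|^2$;
2. $\|D^rb\|\le L_r$ and $\|D^r\xi_z\|\le L_r$ for all $r\ge1$.

**Assumption D (radius $R$).** There is a continuous function $\lambda:\mathbb R^d\to(0,\infty)$ such that, for $|x|\le R$, $\theta\in\mathbb S$, $u\in\mathbb R^d$ and $v\perp\theta$,

$$\mathbb E\big(\langle u,\xi_z(x)\rangle+\langle\theta,D\xi_z(x)v\rangle\big)^2\ge\lambda(x)(|u|^2+|v|^2).$$

**Remark 2.** SGD with training loss $\hat F$ has the form (2) with $\delta=\eta^2$, $b=-\nabla\hat F/\eta$ and $\xi_z=\nabla\hat F-\nabla f(\cdot,z)$. Assumption C thus describes the noise-dominated regime, in which the barriers of $\hat F$ are at most of the order of the temperature $\eta$. The case $v=0$ of Assumption D is the usual ellipticity of the gradient noise. The example of Section 3 satisfies C, and satisfies D for every $R$ with $\lambda=1/2$.

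Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\|\cdot\|_s$ be the norm of $H^s(\mathbb R^d)$, with Fourier weight $\langle\zeta\rangle^s$. For an invertible matrix $M$, define

$$J_s(M,\theta)=|\det M|^{-1}|M^{-\top}\theta|^{-2s},\qquad J=J_{d/2}.$$

These factors are multiplicative along the chain $(X_k,\theta_k)$. Computing the volume of the ellipsoid $\{\zeta:|M^{-\top}\zeta|\le1\}$ in polar coordinates gives

$$\int_{\mathbb S}J(M,\theta)\,\sigma(d\theta)=1\qquad\text{for every invertible }M.\tag{3}$$

## 5 Main Results

We begin with a fixed step size and then turn to the diffusive scaling.

**Theorem 1.** *Under Assumptions A and B, there is a neighborhood $\mathcal N$ of $\mu$, in the weak topology on laws on $Z$, with the following properties.*

1. *For every $\nu\in\mathcal N$, the chain (1) has finitely many ergodic stationary laws on $K$. For some integer $p\ge1$ and every $x\in K$, the law $P^{pk}(x,\cdot)$ converges exponentially fast in $W_1$.*
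2. *Suppose also that, under $\mu$, the law of $X_k$ has a weak limit that is the same for all $x\in K$. Then $\mathcal N$ and constants $C,c>0$ can be chosen so that every $\nu\in\mathcal N$ has a unique stationary law $\pi_\nu$ on $K$, and*
$$W_1(P^k(x,\cdot),\pi_\nu)\le Ce^{-ck}\qquad(x\in K,\ k\ge0).$$

*The empirical law of $n$ independent examples from $\mu$ lies in $\mathcal N$ with probability at least $1-C'e^{-c'n}$, for constants $C',c'>0$.*

**Theorem 2.** *Given $d$, $m$, $(L_r)$ and $\lambda$, there are $\delta_0,R,C,c>0$ with the following property. Every chain (2) with $0<\delta\le\delta_0$ that satisfies Assumption C, and Assumption D with radius $R$, has a unique stationary law $\pi$, and*

$$W_1(P^k(x,\cdot),\pi)\le Ce^{|x|}e^{-c\delta k}\qquad(x\in\mathbb R^d,\ k\ge0).$$

**Remark 3.** The constants in Theorem 2 do not depend on the number of examples. From a bounded start, accuracy $\varepsilon$ takes $O(\delta^{-1}\log(1/\varepsilon))$ steps, however small $\varepsilon$ is compared with $\delta$.

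**Remark 4.** The constants come from compactness arguments and are not explicit. The non-degeneracy assumptions exclude interpolating solutions, and also the invariant subspaces created by exact parameter symmetries. Both can destroy uniqueness. We do not know whether ellipticity of the gradient noise alone suffices in Theorem 2.

## 6 Application to Stability and Inference

Because the convergence bounds are summable in $k$, they control perturbations and time averages.

**Corollary 1.** *In the setting of Theorem 1.2, let $\nu\in\mathcal N$ and $x\in K$.*

1. *If $P'$ is the transition operator for any law on $Z$ within total variation distance $\varepsilon$ of $\nu$, then $\sup_kW_1(P^k(x,\cdot),P'^k(x,\cdot))\le C\varepsilon$.*
2. *For Lipschitz $\psi$, the normalized sum $k^{-1/2}\sum_{j<k}(\psi(X_j)-\pi_\nu\psi)$ converges in law to a centered, possibly degenerate, Gaussian.*

Replacing one training example by an arbitrary element of $Z$ corresponds to $\varepsilon\le1/n$.

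We next give a model for which all the hypotheses can be checked. For $z=(a,y)$, consider regression with the Cauchy loss and weight decay $m>0$:

$$f(x,z)=\log\big(1+(a\cdot x-y)^2\big)+\tfrac m2|x|^2.$$

**Corollary 2.** *Suppose that $\mu$ has a Lebesgue density and compact support in $\{|a|\le a_0\}$, and that its support contains a point with $a=0$. Then Theorem 1.2 and Corollary 1 apply for every $0<\eta<1/(m+2a_0^2)$, with $K=\{|x|\le2a_0/m\}$.*

The weight decay may be arbitrarily small, and no condition is placed on the critical points of the risk.

# Appendix

## A Proofs for a Fixed Step Size (Theorem 1)

### A.1 Proof Overview

1. Lemma 1 bounds an averaged composition operator at high frequencies by two expectations, one backward in time and one forward.
2. Lemma 2 shows that their product is small over a long block of one-pass steps. Both expectations are continuous in the data law, so the bound extends to nearby laws.
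3. The remaining low frequencies are handled by compactness.

### A.2 A High-Frequency Estimate

Consider triples $(\Phi,g,h)$, where $\Phi$ is a smooth diffeomorphism of $\mathbb R^d$ and $g,h$ are real smooth functions. Call a family of triples *bounded* if all $g,h$ are supported in a common ball, and if $\Phi,\Phi^{-1},g,h$ and each of their derivatives are bounded on each ball, uniformly over the family.

**Lemma 1.** *Fix a bounded family, $s>d/2$ and $\varepsilon>0$. There is a constant $C$ such that every random triple in the family satisfies*

$$\big\|\mathbb E[h\cdot(g\varphi)\circ\Phi]\big\|_s\le(\sqrt{GH}+\varepsilon)\|\varphi\|_s+C\|\varphi\|_0$$

*for all $\varphi\in H^s$, where*

$$G=\sup_y\mathbb E\,g(y)^2,\qquad H=\sup_{x,\theta}\mathbb E\big[h(x)^2J_s(D\Phi(x),\theta)\big].$$

**Proof.** We use the following facts about pseudodifferential operators (Hörmander, 1985, §18.1). Their constants are uniform over bounded sets of symbols and coordinate changes.

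- Composition multiplies symbols, up to a term of one order lower.
- Pulling back by $\Phi$ an operator with compactly supported kernel changes its symbol $p$ to $p(\Phi(x),D\Phi(x)^{-\top}\zeta)$, up to a term of one order lower.
- An operator of order $r$ is bounded from $H^t$ to $H^{t-r}$.
- If $p\ge0$ has order $r$, then $\operatorname{Re}\langle\operatorname{Op}(p)u,u\rangle\ge-C\|u\|_{(r-1)/2}^2$. This is the sharp Gårding inequality.

Let $\mathcal R\varphi=\mathbb E[h\cdot(g\varphi)\circ\Phi]$, and let $\Phi_*\rho=(\rho/|\det D\Phi|)\circ\Phi^{-1}$. For $\rho\in L^2$, a change of variables and Cauchy–Schwarz give

$$|\langle\mathcal R\varphi,\rho\rangle|^2=|\mathbb E\langle g\varphi,\Phi_*(h\rho)\rangle|^2\le\mathbb E\|g\varphi\|_s^2\;\mathbb E\|\Phi_*(h\rho)\|_{-s}^2.\tag{4}$$

The first factor is the quadratic form of an operator with symbol $\mathbb E g(y)^2\langle\zeta\rangle^{2s}$, up to order $2s-1$. By Gårding's inequality, it is at most $G\|\varphi\|_s^2+C\|\varphi\|_{s-1/2}^2$.

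The second factor is the quadratic form of $\rho\mapsto\mathbb E\big[h\cdot\big((1-\Delta)^{-s}\Phi_*(h\rho)\big)\circ\Phi\big]$. Up to order $-2s-1$, its symbol is

$$\mathbb E\Big[h(x)^2|\det D\Phi(x)|^{-1}\langle D\Phi(x)^{-\top}\zeta\rangle^{-2s}\Big].$$

This symbol is at most $\min\{C,H|\zeta|^{-2s}\}\le H\langle\zeta\rangle^{-2s}+C\langle\zeta\rangle^{-2s-1}$. The second factor is therefore at most $H\|\rho\|_{-s}^2+C\|\rho\|_{-s-1/2}^2$.

Now take $\|\rho\|_{-s}\le1$, and split $\rho=\rho_{\rm lo}+\rho_{\rm hi}$ at the frequency $\langle\zeta\rangle=\Lambda$. Since $\mathcal R$ is bounded on $L^2$, we have $|\langle\mathcal R\varphi,\rho_{\rm lo}\rangle|\le C\Lambda^s\|\varphi\|_0$. Also,

$$\|\rho_{\rm hi}\|_{-s-1/2}^2\le\Lambda^{-1},\qquad\|\varphi\|_{s-1/2}^2\le\Lambda^{-1}\|\varphi\|_s^2+\Lambda^{2s}\|\varphi\|_0^2.$$

Apply (4) to $\rho_{\rm hi}$. Since $G$ and $H$ are bounded in terms of the family, a sufficiently large $\Lambda$ gives the claim by duality. ∎

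### A.3 One Block Contraction

The set $K_0=\bigcup_zT_z(K)$ is a compact subset of the interior of $K$. Choose smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and supports in that interior, with $\chi=1$ on $K_0$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$.

Let $\mathcal H$ be the space of $H^s$ functions supported in $K$, and put $A_\nu\varphi=\chi P\varphi$, where $P$ uses the data law $\nu$. Then

$$A_\nu^k\varphi=\chi P^k\varphi,\qquad P^{k+1}\varphi=PA_\nu^k\varphi\ \text{ on }K.$$

The operator $A_\nu$ is bounded on $\mathcal H$ and does not increase the supremum norm.

**Lemma 2.** *There are $s\in(d/2,d+1]$, an integer $N$, a constant $C$ and a neighborhood $\mathcal N$ of $\mu$ such that*

$$\|A_\nu^N\varphi\|_s\le\tfrac12\|\varphi\|_s+C\|\varphi\|_\infty\qquad(\nu\in\mathcal N,\ \varphi\in\mathcal H).\tag{5}$$

**Proof.** Let $F=\int f(\cdot,z)\,\mu(dz)$. For $\kappa\in(0,1]$, to be chosen below, define

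$$S(x)=\sum_{k=1}^N\big[f(X_k,z_k)-F(X_k)\big],\qquad h=\chi e^{\kappa S/2},\qquad g=(\tilde\chi e^{-\kappa S/2})\circ\Phi_N^{-1}.$$

Then $A_\nu^N\varphi=\mathbb E[h\cdot(g\varphi)\circ\Phi_N]$, and the triples indexed by $Z^N$ form a bounded family. The sum $S$ measures how well SGD fits the examples it has just used. Its terms have mean zero backward in time, but it drifts downward forward in time. We first estimate $G$ and $H$ for $\nu=\mu$ and $s=d/2$.

*Backward expectation.* Fix $X_N=y$, and set $X_{k-1}=T_{z_k}^{-1}X_k$. If $X_0\in K$, then every $X_k$ lies in $K$. Thus

$$g(y)^2\le\prod_{k=1}^N\mathbf 1\{X_k\in K\}\,e^{-\kappa[f(X_k,z_k)-F(X_k)]}.$$

Here $X_k$ depends only on $z_{k+1},\dots,z_N$. Integrating $z_1,z_2,\dots$ in that order and applying Hoeffding's lemma gives $G\le e^{C_0\kappa^2N}$.

*Forward expectation.* Assumption B rules out a point of $K$ that is fixed by almost every $T_z$. Hence

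$$c_0:=\frac\eta2\min_{x\in K}\mathbb E|\nabla f(x,z)|^2>0.$$

Put $w(x,z)=e^{\kappa[f(T_zx,z)-F(x)]}$. Since $\eta<1/L$, we have $f(T_zx,z)\le f(x,z)-\frac\eta2|\nabla f(x,z)|^2$. After enlarging $C_0$, Hoeffding's lemma gives

$$\mathbb E\,w(x,z)\le q:=e^{-c_0\kappa+C_0\kappa^2}\qquad(x\in K).$$

Fix $\kappa=\min\{1,c_0/(4C_0)\}$. On $K\times\mathbb S$, define

$$u_k(x,\theta)=\mathbb E\Big[J(D\Phi_k(x),\theta)\prod_{j=1}^kw(X_{j-1},z_j)\Big].$$

By (3), $\int u_k(x,\theta)\,\sigma(d\theta)\le q^k$. The set $\{u_k>Mq^k\}$ therefore has measure at most $\operatorname{vol}(K)/M$.

Multiplicativity and the Markov property give $u_{k+\ell}(x,\theta)\le C_1\mathbb E\,u_k(X_\ell,\theta_\ell)$, with $C_1$ independent of $k$. By Assumption B, we can choose $M$ so that the set above is hit with probability at most $q^\ell/(2C_1)$. Then

$$\sup u_{k+\ell}\le C_1Mq^k+\tfrac12q^\ell\sup u_k,$$

and so $\sup u_k\le Cq^k$ for all $k$. Since $e^{\kappa S}=e^{\kappa[F(X_0)-F(X_N)]}\prod_jw(X_{j-1},z_j)$, it follows that $H\le Cq^N$.

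*Perturbation.* We have shown that $GH\le Ce^{-c_0\kappa N/2}$. Fix $N$ so that $\sqrt{GH}\le1/8$. The integrands that define $G$ and $H$ are jointly continuous on compact sets, so $G$ and $H$ are continuous in $(\nu,s)$. Hence $\sqrt{GH}\le1/4$ for some $s$ slightly above $d/2$ and all $\nu$ near $\mu$. Lemma 1 with $\varepsilon=1/4$ gives (5). ∎

### A.4 Proof of Theorem 1

**Part 1.** Since $s>d/2$, the closed unit ball of $\mathcal H$ is compact in the supremum norm. This, inequality (5) and $\|A_\nu\varphi\|_\infty\le\|\varphi\|_\infty$ are the hypotheses of the theorem of Ionescu Tulcea & Marinescu (1950). On complex-valued functions, that theorem gives

$$A_\nu^k=\sum_{\omega\in\Omega}\omega^k\Pi_\omega+O(r^k)\tag{6}$$

in operator norm. Here $r<1$, $\Omega$ is a finite set of eigenvalues of modulus one, and each $\Pi_\omega$ is a finite-rank projection onto the corresponding eigenspace.

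Let $A_\nu\varphi=\omega\varphi$ with $\omega\in\Omega$ and $\varphi\ne0$. At any maximizer $x$ of $|\varphi|$, equality in the triangle inequality forces

$$\chi(x)=1,\qquad\varphi(T_zx)=\omega\varphi(x)\quad\text{for all }z\in\operatorname{supp}\nu.\tag{7}$$

In particular, $T_zx$ is also a maximizer. The space $H^s$ is an algebra, so $\varphi^j\in\mathcal H$, and (7) gives $A_\nu^k(\varphi^j)(x)=\omega^{jk}\varphi(x)^j$. Comparison with (6) shows that $\omega^j\in\Omega$ for all $j\ge1$. Thus every element of $\Omega$ is a root of unity, and $A_\nu^{pk}$ converges exponentially for some $p$.

To pass to $W_1$, let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Its mollification at scale $\varepsilon\le1$ satisfies

$$\|\psi-\psi_\varepsilon\|_\infty\le\varepsilon,\qquad\|\chi\psi_\varepsilon\|_s\le C\varepsilon^{-d-1}.\tag{8}$$

After one step the chain lies in $K_0$, where $\chi=1$. Taking $\varepsilon=e^{-ck/(d+2)}$ therefore turns a rate $e^{-ck}$ on $\mathcal H$ into a rate $e^{-ck/(d+2)}$ in $W_1$.

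Finally, a stationary law on $K$ is carried by $K_0$ and is determined by the $A_\nu$-invariant functional that it defines on $\mathcal H$. These functionals lie in a space of dimension $\operatorname{rank}\Pi_1$. Distinct ergodic laws are mutually singular, so there are finitely many.

**Part 2.** With $\varphi$ ranging over the real unit ball of $\mathcal H$, let

$$e_\nu(k)=\sup_\varphi\ \sup_{x,y\in K}|P^k\varphi(x)-P^k\varphi(y)|.$$

For fixed $k$, this is continuous in $\nu$, because the functions $(z_1,\dots,z_k)\mapsto\varphi(\Phi_kx)$ are bounded and equicontinuous.

Under $\mu$, inequality (5) makes the sequence $(P^k\varphi)_k$ equicontinuous on $K$. By hypothesis it converges pointwise to a constant, and hence uniformly. Compactness of the unit ball then gives $e_\mu(k)\to0$.

A stationary law $\pi_\nu$ exists because the chain is Feller and $K$ is compact. The subspace $\{\varphi:\pi_\nu\varphi=0\}$ is invariant under $A_\nu$, and on it $\|A_\nu^k\varphi\|_\infty\le e_\nu(k)\|\varphi\|_s$. By (5), the norm of $A_\nu^{Nk}$ on this subspace is at most

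$$2^{-k}+C\sum_{j<k}2^{-(k-1-j)}e_\nu(Nj).$$

Fix $k$ so that this is below $1/4$ at $\nu=\mu$, and shrink $\mathcal N$ so that it is below $1/2$ throughout. Iterating on $\varphi-(\pi_\nu\varphi)\chi$ gives

$$\sup_K|P^k\varphi-\pi_\nu\varphi|\le Ce^{-ck}\|\varphi\|_s,$$

uniformly over $\mathcal N$. The $W_1$ bound follows from (8), and it implies uniqueness.

The neighborhood $\mathcal N$ contains one that is defined by the integrals of finitely many continuous functions. Hoeffding's inequality gives the statement about empirical laws. ∎

## B Proofs for the Diffusive Scaling (Theorem 2)

### B.1 Proof Overview

Suppose that the theorem fails. Then there are chains indexed by $\alpha=1,2,\dots$, with $\delta\le1/\alpha$, that satisfy Assumption C and Assumption D with radius $\alpha$, and for which the conclusion fails with $C=\alpha$ and $c=1/\alpha$. We obtain a contradiction by proving the conclusion with fixed constants along a subsequence. We suppress $\alpha$ from the notation and take it large, so that every $T_z$ is a diffeomorphism.

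1. Lemmas 3 and 4 control starting points far from the origin.
2. Lemma 5 estimates the two expectations of Lemma 1 through diffusion limits.
3. Lemma 6 combines these estimates into an analogue of (5).

Let $\chi_j=\chi_0(\cdot-j)$, $j\in\mathbb Z^d$, be a smooth partition of unity with $\operatorname{supp}\chi_j\subset Q_j=j+[-1,1]^d$. Let $\tilde\chi_j$ be smooth, $[0,1]$-valued, equal to one on $Q_j$, and supported in $j+[-2,2]^d$. For $s\in(d/2,d+1]$, define

$$\|\varphi\|_*=\sup_je^{-|j|}\|\chi_j\varphi\|_s.$$

For an integer $t\ge0$, write $\Psi_t=\Phi_{t\lceil1/\delta\rceil}$ and $\mathcal P_t=P^{t\lceil1/\delta\rceil}$.

### B.2 Moment Bounds

**Lemma 3.** *The following bounds hold with constants independent of $\alpha$.*

1. *For $q>0$ and all $k$, $\mathbb E e^{q\langle X_k\rangle}\le C_q\exp(qe^{-mk\delta/2}\langle x\rangle)$. A stationary law $\pi$ exists, with $\int e^{q\langle x\rangle}d\pi\le C_q$.*
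2. *Let $k\delta\le\tau$, $r\ge1$, $p<\infty$ and $\Psi\in\{\Phi_k,\Phi_k^{-1}\}$. Then $|\Psi(0)|$, $\sup_{Q_j}\|D^r\Psi\|$ and $\sup_{Q_j}\|(D\Psi)^{-1}\|$ have $L^p$ norms at most $C_{r,p,\tau}$, uniformly in $j$.*

**Proof.** Concavity of the square root gives $\langle x+v\rangle\le\langle x\rangle+(2x\cdot v+|v|^2)/(2\langle x\rangle)$. For small $\delta$, Assumption C therefore yields

$$\langle T_zx\rangle\le(1-m\delta/2)\langle x\rangle+C\delta+\sqrt\delta\,\frac{x\cdot\xi_z(x)}{\langle x\rangle}.$$

By Hoeffding's lemma, $\mathbb E e^{q\langle T_zx\rangle}\le\exp\big(q(1-m\delta/2)\langle x\rangle+C\delta(q+q^2)\big)$. Iterating and summing the geometric series proves the first bound. The Krylov–Bogolyubov construction gives $\pi$.

For the second part, note that $\Phi_k^{-1}$ is a composition of $k$ independent copies of $T_z^{-1}$. Both $U=T_z$ and $U=T_z^{-1}$ satisfy

$$D^r(U-\mathrm{id})(y)=\sqrt\delta\,V+O(\delta),\qquad\mathbb EV=0,\quad|V|\le C_r,\tag{9}$$

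uniformly in $y$ for $r\ge1$, and with remainder $O(\delta\langle y\rangle)$ for $r=0$. This is immediate for $T_z$. For its inverse, differentiate the identity $T_z^{-1}-\mathrm{id}=-(\delta b+\sqrt\delta\xi_z)\circ T_z^{-1}$. We may then take $V=-D^r\xi_z(y_0)$, where $y_0+\delta b(y_0)=y$, because $y_0$ is deterministic and $|T_z^{-1}y-y_0|\le C\sqrt\delta$. The matrix $(DU)^{-1}-I$ also has the form (9).

Let $Y_k$ be an $r$th derivative of the composition at a fixed point. By (9) and the chain rule, its increment has size at most $C\sqrt\delta(|Y_k|+W_k)$ and conditional mean at most $C\delta(|Y_k|+W_k)$. Here $W_k$ is a polynomial in the norms of the derivatives of orders $1,\dots,r-1$. For even $p$, it follows that

$$\mathbb E|Y_{k+1}|^p\le(1+C\delta)\mathbb E|Y_k|^p+C\delta\,\mathbb EW_k^p.$$

Grönwall's inequality and induction on $r$ give the pointwise moment bounds. The same recursion applies to $\Psi(0)$ and $(D\Psi)^{-1}$. The embedding $W^{1,p}(Q_j)\subset L^\infty(Q_j)$, for $p>d$, gives the bounds on suprema. ∎

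**Lemma 4.** *For each $t\ge1$, there are random variables $B_i$, not depending on $s$ or $\varphi$, such that*

$$\|\chi_i\cdot\varphi\circ\Psi_t\|_s\le B_i\|\varphi\|_*,\qquad(\mathbb EB_i^2)^{1/2}\le C_t\exp(e^{-m/4}|i|).$$

**Proof.** On both $L^2$ and $H^{d+1}$, the norm of $u\mapsto\chi_i\cdot u\circ\Psi_t$ is bounded by a polynomial $D_i$ in the suprema of Lemma 3.2. By interpolation, the same bound holds on $H^s$. The moments of $D_i$ are bounded uniformly in $i$.

Let $M_i=\sup_{Q_i}\langle\Psi_t\rangle$. In the expansion $\varphi=\sum_j\chi_j\varphi$, only indices $|j|\le M_i+\sqrt d$ contribute. The sum of $e^{|j|}$ over these indices is at most $C\exp(e^{m/4}M_i)$, so we can take $B_i=CD_i\exp(e^{m/4}M_i)$.

Applying the Sobolev embedding to $e^{q\langle\Psi_t\rangle}$, followed by Cauchy–Schwarz and Lemma 3, gives $\mathbb Ee^{qM_i}\le C_{q,t}\exp(qe^{-m/2}|i|)$. Hölder's inequality completes the proof. ∎

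Thus each $\mathcal P_t$ is bounded in $\|\cdot\|_*$, uniformly in $\alpha$. Moreover, there is $R_1$, independent of $s$ and $\alpha$, such that

$$e^{-|i|}\|\chi_i\mathcal P_1\varphi\|_s\le\tfrac12\|\varphi\|_*\qquad(|i|>R_1).\tag{10}$$

### B.3 Three Diffusion Limits

**Lemma 5.** *Along a subsequence of the chains, the following statements hold.*

1. *For every $\varphi\in C_c^\infty$ and ball $B$, $\lim_{t\to\infty}\limsup_\alpha\sup_{x,y\in B}|\mathcal P_t\varphi(x)-\mathcal P_t\varphi(y)|=0$.*
2. *For all $i,j$, the following quantity is at most one and tends to zero as $t\to\infty$:*
$$G_{ij}(t)=\limsup_\alpha\sup_y\tilde\chi_j(y)^2\,\mathbb E\,\tilde\chi_i(\Psi_t^{-1}y)^2.$$
3. *For all $i,j$ and $t\ge2$, with $C_i$ independent of $j$ and $t$,*
$$H_{ij}(t)=\limsup_\alpha\sup_{x\in Q_i,\,\theta}\mathbb E\big[\tilde\chi_j(\Psi_tx)^2J(D\Psi_t(x),\theta)\big]\le C_ie^{-4|j|}.$$

**Proof.** Pass to a subsequence along which $b$ and all second moments of $(\xi_z(x),D\xi_z(x))$ converge locally uniformly, together with all their derivatives. Keep the name $b$ for its limit, and let $\Sigma=\lim\mathbb E\xi_z\xi_z^\top$ and $b'=\lim\mathbb E D\xi_z\,\xi_z$. Both $\Sigma$ and $b'$ are bounded.

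Consider the three one-step operators

$$u\mapsto\mathbb E\,u(T_zx),\qquad u\mapsto\mathbb E\,u(T_z^{-1}x),\qquad u\mapsto\mathbb E[J(DT_z(x),\theta)\,u(X_1,\theta_1)].$$

In their Taylor expansions, the terms of order $\sqrt\delta$ are linear in $(\xi_z,D\xi_z)$ and have mean zero. Each operator therefore equals $u+\delta\mathcal Lu+o(\delta)$ on compact sets, uniformly over functions with bounded third derivatives and lower-order terms. The first two limit operators are

$$\mathcal L_+=b\cdot\nabla+\tfrac12\Sigma:\nabla^2,\qquad\mathcal L_-=(b'-b)\cdot\nabla+\tfrac12\Sigma:\nabla^2.$$

The third has smooth coefficients on $\mathbb R^d\times\mathbb S$. Its second-order coefficient is half the limiting covariance of

$$\big(\xi_z,\ -(I-\theta\theta^\top)D\xi_z^\top\theta\big).$$

Assumption D, with radius tending to infinity, makes all three operators elliptic everywhere.

Iterate any of the one-step operators on $\varphi\in C_c^\infty(\mathbb R^d)$, and assign the $k$th iterate to time $k\delta$. By Lemma 3, all spatial derivatives are bounded on compact space-time sets. The expansion, applied also to these derivatives, makes them equicontinuous in time. By Arzelà–Ascoli, a subsequence converges locally uniformly to a classical solution of $\partial_tu=\mathcal Lu$ with initial value $\varphi$.

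For $\mathcal L_\pm$ this solution is bounded, so Itô's formula identifies it as the expectation of $\varphi$ under the corresponding diffusion. No further subsequence is needed in those cases. For the third operator, take a diagonal subsequence for the initial values $\tilde\chi_j^2$.

We use the interior estimate for parabolic equations (Lieberman, 1996). If $E$ is compact and $E'$ is a bounded open neighborhood of it, then every solution satisfies

$$\sup_E|u(t,\cdot)|\le C\int_{t-1}^{t}\!\int_{E'}|u|\qquad(t\ge2).\tag{11}$$

The constant is independent of $t$, because the coefficients are.

*Part 1.* The diffusion generated by $\mathcal L_+$ is elliptic, and $\mathcal L_+|x|^2\le C-2m|x|^2$. Such a diffusion converges in law to a unique invariant distribution from every point (Khasminskii, 2012, Chapter 4). Thus $u(t,\cdot)$ converges boundedly to a constant. Apply (11) to the difference.

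*Part 2.* For large $|y|$,

$$\mathcal L_-|y|^{-1}\le\frac{-m|y|^2+C|y|+C}{|y|^3}\le0.$$

By optional stopping, the diffusion generated by $\mathcal L_-$ returns from radius $M$ to a sufficiently large fixed radius $r<M$ with probability at most $r/M$. By ellipticity it exits every ball almost surely, so it tends to infinity almost surely. The solution with initial value $\tilde\chi_i^2$ therefore tends to zero pointwise, and locally uniformly by (11).

*Part 3.* Let $u\ge0$ be the solution for the third operator with initial value $\tilde\chi_j^2$. By (3) and Lemma 3.1 with $q=4$,

$$\int u(t,x,\theta)\,\sigma(d\theta)=\lim_\alpha\mathbb E\,\tilde\chi_j(X_{\lfloor t/\delta\rfloor})^2\le Ce^{4|x|-4|j|}$$

for all $t$. Apply (11) with $E=Q_i\times\mathbb S$. ∎

### B.4 One Epoch Contraction

**Lemma 6.** *There are an integer $t_0\ge2$, an order $s\in(d/2,d+1]$, a ball $B$ and a constant $C$ such that, for all large $\alpha$,*

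$$\|\chi_i\mathcal P_{t_0}\varphi\|_s\le\tfrac12\|\varphi\|_*+C\sup_B|\varphi|\qquad(|i|\le R_1).\tag{12}$$

**Proof.** By Lemma 5 and dominated convergence, we can fix $t_0$ with

$$\sum_je^{|j|}\sqrt{G_{ij}(t_0)H_{ij}(t_0)}\le\tfrac1{16}\qquad(|i|\le R_1).\tag{13}$$

Write $\Psi=\Psi_{t_0}$. Let $\mathcal E$ be the event that, for every integer $r\ge1$, the $C^r$ norms of $\Psi$ and $\Psi^{-1}$ on the ball of radius $r$ are at most $K_r$. By Lemma 3 and a union bound, the constants $K_r$ can be chosen to make $\mathbb P(\mathcal E^c)$ arbitrarily small, uniformly in $\alpha$. By Lemma 4 and Cauchy–Schwarz, choose them so that $\mathcal E^c$ contributes at most $\frac14\|\varphi\|_*$ to the left side of (12), for every $s$.

The contribution of $\mathcal E$ is

$$\sum_j\mathbb E\big[\mathbf 1_{\mathcal E}\,\chi_i\cdot(\chi_j\varphi)\circ\Psi\big],$$

and only a fixed finite set of indices $j$ occurs. Apply Lemma 1 to $\chi_j\varphi$. On $\mathcal E$, use the map $\Psi$ and the weights

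$$g=\tilde\chi_j\cdot(\tilde\chi_i\circ\Psi^{-1}),\qquad h=\chi_i\cdot(\tilde\chi_j\circ\Psi).$$

On $\mathcal E^c$, use the triple $(\mathrm{id},0,0)$. These triples lie in a bounded family that does not depend on $\alpha$.

By the mean value theorem and Lemma 3, replacing $J$ by $J_s$ changes the forward expectation by at most $C_{t_0}(2s-d)$. The quantities in Lemma 1 thus satisfy

$$G\le G_{ij}(t_0)+o(1),\qquad H\le H_{ij}(t_0)+C_{t_0}(2s-d)+o(1)$$

as $\alpha\to\infty$. There are finitely many pairs $(i,j)$. By (13), we can choose $s-d/2>0$ and $\varepsilon>0$ so small that $\sum_je^{|j|}(\sqrt{GH}+\varepsilon)\le1/4$ for large $\alpha$. The remaining terms $C\|\chi_j\varphi\|_0$ sum to at most $C\sup_B|\varphi|$ for a fixed ball $B$. ∎

### B.5 Proof of Theorem 2

Fix $s,t_0,B$ from Lemma 6. With the suprema taken over $\|\varphi\|_*\le1$ and $\pi\varphi=0$, set

$$a_t=\limsup_\alpha\sup_\varphi\|\mathcal P_t\varphi\|_*,\qquad e_t=\limsup_\alpha\sup_\varphi\sup_B|\mathcal P_t\varphi|.$$

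We first show that $e_t\to0$. Since $s>d/2$, the unit ball of $\|\cdot\|_*$ is locally equicontinuous and bounded by $Ce^{|x|}$. It therefore has finite $\varepsilon$-nets in $C_c^\infty$ for the norm $\sup_xe^{-2|x|}|\varphi(x)|$. By Lemma 3.1, $\mathcal P_t$ is bounded in this norm, uniformly in $t$ and $\alpha$. Hence Lemma 5.1 holds uniformly over the unit ball. By stationarity,

$$\mathcal P_t\varphi(x)=\int\big(\mathcal P_t\varphi(x)-\mathcal P_t\varphi(y)\big)\,\pi(dy).$$

For $x\in B$, Lemma 3.1 bounds the contribution of $|y|>M$ by $Ce^{-M}$. Letting $\alpha$, then $t$, then $M$ tend to infinity gives $e_t\to0$.

Each $a_t$ is finite by Lemma 4. Apply (10) to $\mathcal P_{t-1}\varphi$ and (12) to $\mathcal P_{t-t_0}\varphi$. This gives

$$a_t\le\tfrac12\max\{a_{t-1},a_{t-t_0}\}+Ce_{t-t_0}\qquad(t\ge t_0).$$

The sequence $(a_t)$ is therefore bounded, and its upper limit is at most half of itself. So $a_t\to0$. For some fixed $t_1$ and all large $\alpha$, the operator $\mathcal P_{t_1}$ has norm at most $1/2$ on functions of $\pi$-mean zero.

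Iterating, and using Lemma 3.1 for the leftover steps, gives

$$|P^k\varphi(x)-\pi\varphi|\le Ce^{|x|}e^{-c\delta k}\|\varphi\|_*,$$

with $C,c$ independent of $\alpha$. A mollified Lipschitz function as in (8) satisfies $\|\psi_\varepsilon\|_*\le C\varepsilon^{-d-1}$. Taking $\varepsilon=e^{-c\delta k/(d+2)}$ proves the $W_1$ bound, and hence uniqueness, with fixed constants. This contradicts the choice of the chains. ∎

## C Proofs for Section 6

**Proof of Corollary 1.** Let $\psi$ be 1-Lipschitz with $\pi_\nu\psi=0$. Theorem 1 gives $\sup_K|P^j\psi|\le Ce^{-cj}$. The first claim follows from

$$P'^k\psi-P^k\psi=\sum_{j<k}P'^{\,k-1-j}(P'-P)P^j\psi,$$

because $P'-P$ has norm at most $2\varepsilon$ on $C(K)$.

For the second claim, $u=\sum_{j\ge0}P^j\psi$ is continuous on $K$ and satisfies $u-Pu=\psi$. Thus $\sum_{j<k}\psi(X_j)$ differs by $O(1)$ from a martingale with bounded increments $u(X_{j+1})-Pu(X_j)$. Their conditional variances are $v(X_j)$, where $v=Pu^2-(Pu)^2$ is continuous. For a Feller chain on a compact space with a unique stationary law, time averages of continuous functions converge almost surely to their stationary means, from every start (Breiman, 1960). The martingale central limit theorem now applies. ∎

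**Proof of Corollary 2.** The function $\rho(r)=\log(1+r^2)$ satisfies $|\rho'|\le1$ and $|\rho''|\le2$. With $\gamma=1-\eta m$, we have $|T_zx|\le\gamma|x|+\eta a_0$. Assumption A follows, with $L=m+2a_0^2$.

We verify Assumption B with $\ell=2$. Fix $(x,\theta)$. The map $(z_1,z_2)\mapsto(X_2,\theta_2)$ is real analytic on the connected set where $|a_1|,|a_2|<a_0'$ and $y_1,y_2\in\mathbb R$, for some $a_0'>a_0$. Choose $y_1,y_2$ as functions of $a_1,a_2$ so that the two residuals are $0$ and $1$. Since $\rho'(0)=\rho''(1)=0$, $\rho''(0)=2$ and $\rho'(1)=1$,

$$X_2=\gamma^2x-\eta a_2,\qquad\theta_2\propto\theta+\frac{2\eta(a_1\cdot\theta)}{\gamma-2\eta|a_1|^2}\,a_1.$$

When $a_1$ is a small nonzero multiple of $\theta$, varying it orthogonally to $\theta$ moves $\theta_2$ in every tangent direction. Varying $a_2$ moves $X_2$ in every direction. The differential thus has full rank at one point and, by analyticity, almost everywhere.

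Given $\varepsilon>0$, choose a compact set of pairs $(z_1,z_2)$, of probability at least $1-\varepsilon/2$, on which the data density is bounded and the rank is full. The rank stays full there for nearby starts. By the implicit function theorem, the image of this part of the data law has a density that is bounded uniformly over those starts. Compactness of $K\times\mathbb S$ gives Assumption B.

It remains to check that the one-pass chain is ergodic. An example with $a=0$ acts by $x\mapsto\gamma x$. By (7), the maximizers of $|\varphi|$, for any eigenfunction $\varphi$ of $A_\mu$ with eigenvalue $\omega\in\Omega$, form a closed set that is invariant under this map. That set contains $0$, and (7) at $0$ gives $\omega=1$. Evaluation at $0$ is therefore injective on the eigenspace, which must be spanned by $\chi$. By (6), $P^k\varphi$ converges on $K$ to a constant for every $\varphi\in\mathcal H$. This is the hypothesis of Theorem 1.2. ∎
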